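# A Counting Threshold for Equalized Odds under Covariate Shift in Discrete Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one classifier can satisfy equalized odds, and beat chance, in every domain allowed by a causal graph with shifting mechanisms. Singh et al. gave d-separation conditions under which fairness carries over to unseen domains. We find the exact limit for randomized classifiers on fully observed graphs with finitely valued variables, a binary outcome and a binary sensitive attribute. In the main case, the outcome's mechanism does not shift, and the outcome has no children and shares an ancestor with the attribute. An index $\kappa$, computed from the graph and the numbers of states, then decides the question for almost every choice of the unshifted mechanisms. If $\kappa\le 1/2$, such a classifier exists, even on graphs where feature selection finds nothing. If $\kappa>1/2$, exact fairness under arbitrarily small shifts forces the prediction to be independent of the outcome. Deciding whether $\kappa>1/2$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, even with binary variables.

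## 1 Introduction

A risk model built in one hospital is often used in others, where treatments are assigned by different policies. Error rates that were balanced across groups in the first hospital need not stay balanced. Singh, Singh, Mhasawade and Chunara [1] address this with a causal graph that marks the mechanisms that may change. Their algorithm looks for features that pass two d-separation tests and trains a fair classifier on them. If there are none, it returns `No_solution`.

This failure occurs in practice: Schrouff et al. [2] found that the tests left no usable feature in a critical care task. The modeller then needs to know whether a better method could succeed. For the transport of causal effects, the corresponding question has a complete graphical answer [3]. One might hope for the same here.

**Our contributions.** We show that the answer is a counting condition, and that it is hard to evaluate. The results concern equalized odds, randomized classifiers and fully observed discrete models. The first three assume that the outcome is unshifted, is childless, and shares an ancestor with the sensitive attribute.

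1. We define an index $\kappa$. For almost all unshifted mechanisms, a fair and better-than-chance classifier for all domains exists if and only if $\kappa\le1/2$ (Theorem 1). The lower bound covers every classifier, including those that use shifted features.
2. Feature selection can miss these classifiers. On some graphs it returns no solution, although an open set of models admits exact fairness with arbitrarily small error in all domains. Adding one state to one variable can make the same graph generically impossible.
3. Deciding whether $\kappa>1/2$ is $\mathrm{NP}^{\mathrm{PP}}$-complete (Theorem 2). No polynomial-time replacement for the two tests is both sound and complete unless $\mathrm P=\mathrm{NP}^{\mathrm{PP}}$.
4. The characterization extends to every graph in which the attribute is not a descendant of the outcome (Proposition 1).

## 2 Related work

**Fairness.** Equalized odds is due to Hardt et al. [4]. Nilforoshan et al. [5] prove negative results on causal fairness constraints that hold for almost every distribution. We use "almost every" in the same spirit, following Meek [6]. Pleiss et al. [7] use linearity to pass from exact to approximate impossibility, as we do.

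**Domain adaptation.** Causal methods predict from invariant conditional distributions [8, 9] or interventional ones [10]. Kühne et al. [11] give conditions under which an invariant feature set is worst-case optimal, and counterexamples when the conditions fail. Goddard and Xiang [12] exploit unshifted children of the outcome. None of these works imposes fairness. Hardness is known for finding invariant feature sets from given distributions [13] and for verifying the robustness of a given classifier [14]. Our hard instances contain no numerical parameters, since the input is a graph alone.

**Fairness and domain adaptation.** The closest work is [1], whose conditions are sufficient only, and its assessment in [2]. Chen et al. [15] bound fairness violations under bounded shifts. Asiaee and Aryan [16] show that equalized odds survives group-specific changes of prevalence. Invariance of causal fairness measures is studied in [17]. The closest lower bound is due to Lechner et al. [18], who take deterministic labels and let the entire feature distribution vary. We let only specified mechanisms vary, and determine which restrictions remove the impossibility.

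## 3 Problem setup

Let $\mathcal G$ be a directed acyclic graph on observed variables $\mathbf V=(\mathbf X,A,Y)$. Variable $v$ has $k_v\ge2$ states, numbered from $0$. The sensitive attribute $A$ and the outcome $Y$ are binary.

As in [1, 19], a context variable $C$ points to the variables whose mechanisms may change. We call these *mutable* and the others *stable*. The vertex $C$ is not counted as a parent or ancestor below.

Let $\theta$ collect the conditional probability tables of the stable variables, and $\pi$ those of the mutable variables. All tables are strictly positive. Each choice of $\pi$ is a *domain*, with joint distribution $P_\pi$. The distribution of one source domain determines $\theta$. "Almost every $\theta$" refers to Lebesgue measure on the tables.

### 3.1 Fair classifier

A classifier $f(\mathbf X,A)\in[0,1]$ gives the probability of predicting $1$. Its *rates* are $\rho_{ay}(f,\pi)=\mathbb E_\pi[f\mid A=a,Y=y]$. Its fairness violation and its advantage over chance are

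$$\Delta(f,\pi)=\max_y|\rho_{0y}-\rho_{1y}|,\qquad \operatorname{adv}(f,\pi)=\mathbb E_\pi[f\mid Y=1]-\mathbb E_\pi[f\mid Y=0].$$

Equalized odds (EO) means $\Delta=0$. The balanced error is $(1-\operatorname{adv})/2$.

**Definition 3.1.** A classifier *transfers* if $\Delta(f,\pi)=0$ and $\operatorname{adv}(f,\pi)>0$ in every domain.

**Definition 3.2.** A real function $g(\mathbf X,A)$ is an *unbiased score* if $\rho_{ay}(g,\pi)=y$ for all $a,y,\pi$.

An increasing affine map of an unbiased score into $[0,1]$ is a classifier that transfers.

For EO, the algorithm of [1] requires a feature set $\mathbf S$ with the d-separations

$$\text{(S1)}\quad C\perp Y\mid\mathbf S,\qquad\qquad\text{(S2)}\quad C\perp\mathbf S\mid Y,A.$$

We drop both requirements and ask: **for which models does any classifier transfer?**

### 3.2 An illustrative example

Disease severity $Z$ guides a first treatment $M_1$. That treatment causes a side effect $B$, which guides a second treatment $M_2$. Both treatment policies vary between hospitals:

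$$Z\to M_1\to B\to M_2\to Y,\qquad Z\to Y,\qquad A\to Y,\qquad M_1\leftarrow C\to M_2 .$$

Condition (S1) requires $M_2\in\mathbf S$, and (S2) forbids it. Feature selection therefore returns no solution.

Nevertheless, an unbiased score exists generically when $M_2$ is binary. Fix a group and write $\eta(z,m)=P(Y=1\mid Z=z,M_2=m)$ within it. Put $g_1(z,m)=1-\eta(z,1-m)$. Then $(g_1-y)P(y\mid z,m)$ is a function $h_y(z)$ of $z$ alone:

$$h_1(z)=-\eta(z,0)\eta(z,1),\qquad h_0(z)=(1-\eta(z,0))(1-\eta(z,1)).$$

Suppose that $\eta(\cdot,m)$ is nonconstant for each $m$. Some affine function $g_2(\cdot,m)$ of it then satisfies

$$\sum_zP(z)P(y\mid z,m)\,(g_2(z,m)-y)=0\qquad(y=0,1).$$

Combine the two scores in the manner of augmented inverse probability weighting [20]:

$$g=(1-W)g_1+Wg_2,\qquad W=\frac{\mathbf 1\{B=0\}}{P(B=0\mid M_1)}.$$

For every function $\phi$ we have $\mathbb E_\pi[W\phi(Z,M_2)]=\sum_{z,m}P(z)\pi(m\mid B=0)\phi(z,m)$. Hence, within the group,

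$$\mathbb E_\pi[(g-y)\mathbf 1\{Y=y\}]=\mathbb E_\pi[(1-W)h_y(Z)]+0=0.$$

So $g$ is unbiased under all pairs of treatment policies.

If $M_2$ has three states, Theorem 1 shows that almost no model on this graph admits a classifier that transfers. The arrows alone do not decide the question.

## 4 Joint causal graphs and the shift index

We count every vertex as its own ancestor.

**Assumption 1.** $Y$ is stable, has no children, and has a common ancestor with $A$.

The first two conditions give covariate shift: $P(Y\mid\mathbf X,A)$ is the same in all domains. The third holds, for example, if $A\to Y$. Section 5.5 treats other graphs.

Let $\mathbf U$ consist of the ancestors of $A$ or $Y$, excluding $Y$. Let $\mathbf D$ be the parents of $Y$ other than $A$, and let $\mathbf Q=\mathbf U\setminus(\mathbf D\cup\{A\})$. We call stable and mutable *opposite types*.

**Definition 4.1.** A vertex $v$ is *covered* by a set $\mathbf T$ if there is a directed path of positive length from $v$ to $\mathbf T\cup\{A\}$ on which every vertex after $v$ has the type opposite to $v$.

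**Definition 4.2 (Shift index).** A set $\mathbf R\subseteq\mathbf Q$ is *admissible* if each of its mutable members is covered by $\mathbf R\cup\mathbf D$. Draw $\mathbf T\subseteq\mathbf D$ by including each $v$ independently with probability $1-1/k_v$. Set

$$\kappa(\mathbf R)=\Pr[\text{every stable member of }\mathbf T\cup\mathbf R\text{ is covered by }\mathbf T\cup\mathbf R],$$

$$\kappa=\max_{\mathbf R\text{ admissible}}\kappa(\mathbf R).$$

The empty set is always admissible. When $\mathbf Q=\emptyset$, the index is the dimension of the linear span of a group's distributions on $\mathbf D$, over all domains, divided by the number of states of $\mathbf D$.

## 5 Limits of fair domain adaptation

Condition (S2) makes the rates of a classifier invariant. This appears stronger than fairness requires, since the two groups' rates could move together. For functions of $\mathbf U$, generically they cannot. Complete proofs of all results are in Appendices A–F.

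**Lemma 1.** *Under Assumption 1, the following holds for almost every $\theta$. If a real function $f$ of $\mathbf U$ satisfies EO on a nonempty open set of domains, then $\rho_{ay}(f,\pi)$ depends on neither $a$ nor $\pi$.*

### 5.1 The threshold

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $\kappa\le1/2$, then for almost every $\theta$ there is an unbiased score that depends only on $\mathbf U$. In particular, some classifier transfers.*

*(b) If $\kappa\le1/2$ and $\delta>0$, there is a nonempty open set of $\theta$ for each of which one classifier satisfies EO and has error at most $\delta$ in every domain.*

*(c) If $\kappa>1/2$, then the following holds for almost every $\theta$ and every nonempty open set $\mathcal O$ of domains. Any classifier that satisfies EO throughout $\mathcal O$ makes predictions independent of $(A,Y)$ in every domain. Moreover, there is a finite $c=c(\theta,\mathcal O)$ such that every classifier satisfies*

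$$\sup_\pi|\operatorname{adv}(f,\pi)|\le c\,\sup_{\pi\in\mathcal O}\Delta(f,\pi).$$

**Proof sketch.** By Lemma 1, a useful fair classifier yields an unbiased score. Unbiasedness is a linear system, which splits into blocks indexed by $\mathbf R\subseteq\mathbf Q$. Only admissible blocks can have a nonzero right-hand side. A block with $N$ unknowns has $\kappa(\mathbf R)N$ equations for each of the two labels. Symmetry among the states ensures that this count determines generic solvability. ∎

Part (c) applies even if the learner knows $\theta$ exactly and $\mathcal O$ is a tiny neighbourhood of the source. The obstacle is fairness: the classifier $P(Y=1\mid\mathbf X,A)$, when nonconstant, has positive advantage in every domain.

### 5.2 Hardness of a complete test

**Theorem 2.** *Given a graph satisfying Assumption 1, its mutable vertices and its numbers of states, deciding whether $\kappa>1/2$ is $\mathrm{NP}^{\mathrm{PP}}$-complete under polynomial-time many-one reductions. This holds even when all variables are binary.*

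**Proof sketch.** The choice of $\mathbf R$ simulates an existential quantifier, and the random set $\mathbf T$ simulates a majority quantifier. ∎

The polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ [21]. So, unless the hierarchy collapses, neither generic possibility nor generic impossibility always has a short, efficiently checkable certificate. In particular, no complete calculus for this question has polynomial-length, efficiently checkable derivations.

### 5.3 What the graph alone can guarantee

**Corollary 1.** *Suppose that Assumption 1 holds. If some stable member of $\mathbf D$ has no mutable child in $\mathbf U$, then $\kappa\le1/2$ for all numbers of states. Otherwise,*

$$\kappa\ge1-\sum_{v\in\mathbf D,\ v\text{ mutable}}1/k_v .$$

Outside the first case, success therefore requires the shifted causes of $Y$ to be numerous or to have few states, as yes-or-no treatments do.

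### 5.4 Constructing the classifier

When $\kappa\le1/2$, one reads $\theta$ from the source, solves the linear system (2) of Appendix D, and rescales the score into $[0,1]$. No target data is needed.

Estimation error affects all domains uniformly. Suppose that $f$ has constant rates $r_0,r_1$ under an estimate $\hat\theta$ whose entries are within a factor $e^{\pm\varepsilon}$ of $\theta$. For every $\pi$, the two joint distributions agree within a factor $e^{\pm|\mathbf V|\varepsilon}$. The true rates are therefore within $e^{2|\mathbf V|\varepsilon}-1$ of $r_y$ in every domain.

### 5.5 Extension to other graphs

**Proposition 1.** *Suppose that $A$ is not a descendant of $Y$. For almost every $\theta$, the first applicable case below decides whether a classifier transfers.*

1. *If $Y$ has a stable child, one does.*
2. *If $Y$ is mutable or has no parents, none does.*
3. *If $A$ and $Y$ have no common ancestor, one does.*
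4. *Otherwise, one does exactly when $\kappa\le1/2$ for the graph with the edges out of $Y$ deleted.*

## 6 Examples

**Sequential treatments.** In Section 3.2, $\mathbf D=\{Z,M_2\}$ and $\mathbf Q=\{M_1,B\}$. The admissible sets are $\emptyset$, $\{B\}$ and $\{M_1,B\}$. For the first two, $Z$ is never covered, so $\kappa(\mathbf R)\le1/2$. For the last, the covering condition holds exactly when $M_2\in\mathbf T$. Thus $\kappa=1-1/k_{M_2}$.

**Parallel treatments.** Take $n$ stable risk factors $Z_i$ and mutable treatments $M_i$, with edges $Z_i\to M_i$. Let all of them, and $A$, be parents of $Y$. Then

$$\kappa=\prod_{i=1}^n\Big(1-\frac{1-1/k_{Z_i}}{k_{M_i}}\Big).$$

| Model | $\kappa$ | A classifier transfers (almost every $\theta$) |
|---|---|---|
| Sequential, binary $M_2$ | $1/2$ | yes |
| Sequential, ternary $M_2$ | $2/3$ | no |
| Two binary pairs | $9/16$ | no |
| The same, with $Z_1$ ternary | $1/2$ | yes |
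| Three binary pairs | $27/64$ | yes |

The algorithm of [1] returns no solution in every row.

## 7 Limitations and discussion

**Generic parameters.** The tables are unrestricted. A parametric family, such as additive logistic outcome models, can lie inside an exceptional null set. We do not treat latent or continuous variables.

**Size of the effects.** The advantage in Theorem 1(a) can be small, and the constant in Theorem 1(c) can be large. Approximate fairness may be useful above the threshold. Part (b) concerns outcomes that are nearly determined by their causes.

**Knowledge of the graph.** The constructions rely on missing edges into mutable variables. In Section 3.2, a hospital whose second treatment also consults $Z$ is outside the guarantee. The linear system can be exponentially large in the number of variables.

## 8 Conclusion and future work

For generic discrete models satisfying Assumption 1, equalized odds can be transferred with better-than-chance predictions exactly when $\kappa\le1/2$. This limit lies beyond feature selection, depends on the numbers of states, and is hard to recognize. Its analogues for latent confounding and for parametric mechanisms remain open here.

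## A Lemma 1: Invariance of the rates

We use three standard facts [22, Chapter 2]. Sets defined by first-order formulas over the reals are semialgebraic, and hence measurable. Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^n$ of dimension below $n$ is null. The first fact justifies each use of Fubini's theorem below.

Put

$$p_{ay}=P_\pi(A=a,Y=y),\qquad n_{ay}=\mathbb E_\pi[f\,\mathbf 1\{A=a,Y=y\}].$$

These are polynomials in the free entries of the tables $\pi_v$, for mutable $v\in\mathbf U$. They have degree at most one in each table. To show that a polynomial in $(\theta,\pi)$ is nonzero, we may evaluate it at tables with zero entries. In particular, we may make every vertex along a path copy a $0/1$ value from its predecessor.

**Step 1.** *For almost every $\theta$, each $y$ and each mutable $v\in\mathbf U$, at least one of $p_{0y},p_{1y}$ depends on $\pi_v$.*

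If $v$ is an ancestor of $Y$, copy $v$ along a path to $Y$. Switching $v$ from constant $0$ to constant $1$ changes $p_{0y}+p_{1y}$. Otherwise, copy $v$ along a path to $A$ and make $Y$ a fair coin. The same switch changes $p_{0y}$. In either case, the claim fails only on the zero set of a nonzero polynomial in $\theta$.

**Step 2.** *For almost every $\theta$ and each $y$, the polynomials $p_{0y}$ and $p_{1y}$ are coprime.*

Let $E=p_{01}p_{10}-p_{00}p_{11}$. Choose the last common ancestor of $A$ and $Y$ in a topological order. Paths from it to $A$ and to $Y$ share no other vertex. Make it a fair coin and copy it along both paths. This gives $E=-1/4$. So $E$ is a nonzero polynomial in $\pi$ for almost every $\theta$.

Now add a constant $t$ to every entry of $P(Y=1\mid\mathrm{pa}(Y))$. With $p_a=P_\pi(A=a)$, this replaces $p_{a1}$ by $p_{a1}+tp_a$ and $p_{a0}$ by $p_{a0}-tp_a$. It leaves $E$ unchanged.

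An irreducible common factor of $p_{0y}$ and $p_{1y}$ divides $E$. When $E\ne0$ there are finitely many candidates, up to scaling. A candidate that works for two values of $t$ divides both $p_0$ and $p_1$. This is impossible because $p_0+p_1=1$. So each such line contains finitely many bad points, and Fubini's theorem proves the claim.

**Step 3.** EO on an open set gives the polynomial identity $n_{0y}p_{1y}=n_{1y}p_{0y}$. By Step 2 and unique factorization, there is a polynomial $r_y$ with $n_{ay}=r_yp_{ay}$ for both $a$. If $r_y$ depended on some $\pi_v$, Step 1 would give one of the $n_{ay}$ degree at least two in $\pi_v$. Hence $\rho_{ay}=r_y$ is constant. ∎

## B The span of the domains

Identify the states of $v$ with $\mathbb Z/k_v$. Consider the characters $\chi_\omega(x)=\exp(2\pi\mathrm i\sum_v\omega_vx_v/k_v)$. Let $H_{\mathbf T}$ be the space of real functions in the complex span of the characters with $\operatorname{supp}\omega=\mathbf T$. These are the usual orthogonal interaction spaces, used for Bayesian networks by Evans [23], among others.

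Fix $A=a$. Let $m_a^\pi$ be the product of the mutable tables in $\mathbf U$, and $s_a$ the product of the stable tables in $\mathbf U$. Both are functions of the states of $\mathbf D\cup\mathbf Q$.

**Lemma 2.** *As $\pi$ varies, the functions $m_a^\pi$ span $L=\bigoplus H_{\mathbf T}$, where the sum is over the sets $\mathbf T\subseteq\mathbf D\cup\mathbf Q$ that cover all their stable members. As the stable tables vary, the functions $s_a$ span the corresponding sum over the sets that cover all their mutable members.*

**Proof.** Let $\mathbf W$ be the vertices of one type in $\mathbf U$. At first we leave $A$ free and work over $\mathbb C$.

The positive tables of $v$ span the functions of $(x_v,x_{\mathrm{pa}(v)})$ whose sum over $x_v$ is constant. A basis consists of the constant function and the characters $\chi_{\omega^v}$ with $\omega^v$ supported in $\{v\}\cup\mathrm{pa}(v)$ and $\omega^v_v\ne0$. So the products of tables over $\mathbf W$ span the same space as the characters with

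$$\omega=\sum_{v\in\mathbf W'}\omega^v\quad\text{for some }\mathbf W'\subseteq\mathbf W .$$

We claim that $\omega$ has this form exactly when $\mathbf T=\operatorname{supp}\omega$ satisfies the following condition.

> (∗) Every $u\in\mathbf T\setminus\mathbf W$ has a directed path to $\mathbf T\cap\mathbf W$ whose vertices after $u$ lie in $\mathbf W$.

Suppose that $\omega$ has this form and $u\in\mathbf T\setminus\mathbf W$. Then $u$ has a child in $\mathbf W'$. Follow children in $\mathbf W'$ until reaching a vertex $w$ that has none. Then $\omega_w=\omega^w_w\neq0$, which proves (∗).

Conversely, assume (∗). Let $\mathbf W'$ consist of the vertices with a directed path inside $\mathbf W$, possibly of length zero, to $\mathbf T\cap\mathbf W$. Set $\omega^v_v=\omega_v$ for $v\in\mathbf W'\cap\mathbf T$, and $\omega^v_v=1$ for $v\in\mathbf W'\setminus\mathbf T$. Each $u$ in $\mathbf W'\setminus\mathbf T$ or in $\mathbf T\setminus\mathbf W$ has a child in $\mathbf W'$. Choose one such child $w$. Set $\omega^w_u=-1$ in the first case and $\omega^w_u=\omega_u$ in the second. With all other entries zero, the sum is $\omega$.

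Now fix $A=a$. Up to sign, this deletes the $A$-coordinate of each character. A support $\mathbf T\subseteq\mathbf D\cup\mathbf Q$ therefore occurs exactly when $\mathbf T$ or $\mathbf T\cup\{A\}$ satisfies (∗). If $A\in\mathbf W$, the first alternative implies the second. If $A\notin\mathbf W$, the second implies the first. In both cases the condition says that $\mathbf T$ covers every member of $\mathbf T\setminus\mathbf W$.

The spanning functions are real, so taking real parts finishes the proof. ∎

## C A threshold for two scaled subspaces

Products and quotients of vectors are entrywise. Part (a) of the next lemma can also be derived from Edmonds' theorem on disjoint bases of a matroid [24].

**Lemma 3.** *Let $\Lambda\subseteq\mathbb R^N$ be a subspace whose orthogonal projector has all diagonal entries equal to $\gamma$. For $\eta\in(0,1)^N$, consider the equation*

$$b=\frac{\alpha}{\eta}+\frac{\beta}{1-\eta},\qquad\alpha,\beta\in\Lambda^\perp. \tag{1}$$

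*(a) If $\gamma\le1/2$, then for almost every $\eta$ we have $\eta\Lambda\cap(1-\eta)\Lambda=\{0\}$, and (1) is solvable for every $b$.*

*(b) If $\gamma>1/2$ and $b\ne0$ is fixed, then (1) is unsolvable for almost every $\eta$.*

**Proof.** Let $\Lambda_J$ be the subspace of vectors of $\Lambda$ supported in a set $J$ of coordinates. Its projector is dominated by that of $\Lambda$ and has zero diagonal outside $J$. Taking traces, and arguing likewise for $\Lambda^\perp$, gives

$$\dim\Lambda_J\le\gamma|J|,\qquad\dim(\Lambda^\perp)_J\le(1-\gamma)|J|.$$

(a) Suppose that $\eta\mu=(1-\eta)\nu\ne0$ with $\mu,\nu\in\Lambda$. Then $\mu$ and $\nu$ have the same nonempty support $J$, and $\eta=\nu/(\mu+\nu)$ on $J$. We may scale $(\mu,\nu)$ to unit length. So $\eta_J$ lies in a semialgebraic set of dimension at most $2\gamma|J|-1<|J|$. The union of these conditions over $J$ is a null set of $\eta$.

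The right-hand sides of (1) form the orthogonal complement of $\eta\Lambda\cap(1-\eta)\Lambda$. This gives the second assertion.

(b) Given a solution, let $J=\operatorname{supp}\alpha\cup\operatorname{supp}\beta$. It is nonempty because $b\ne0$. For $i\in J$, the number $\eta_i$ is a root of

$$q_i(t)=b_it(1-t)-\alpha_i(1-t)-\beta_it.$$

This polynomial is nonzero, since $q_i(0)=-\alpha_i$ and $q_i(1)=-\beta_i$.

Choosing the smallest or largest real root in each coordinate defines at most $2^{|J|}$ semialgebraic maps of $(\alpha,\beta)$. Their domains have dimension at most $2(1-\gamma)|J|<|J|$. So $\eta_J$ lies in a null set. Take the union over $J$. ∎

## D Theorem 1: The threshold

### D.1 The linear system

Let $\eta_a=P(Y=1\mid\mathbf D,A=a)$, viewed as a vector indexed by the states of $\mathbf D$. For a function $g$ of $\mathbf U$, let $g_a$ be its restriction to $A=a$. By Lemma 2, $g$ is unbiased exactly when, for both $a$, the vectors

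$$\alpha=s_a\eta_a(1-g_a),\qquad\beta=s_a(1-\eta_a)g_a$$

lie in $L^\perp$. Such a $g_a$ exists exactly when $s_a=\alpha/\eta_a+\beta/(1-\eta_a)$ for some $\alpha,\beta\in L^\perp$. It is recovered as $g_a=\beta/(s_a(1-\eta_a))$.

Write $L=\bigoplus_{\mathbf R\subseteq\mathbf Q}L_{\mathbf R}\otimes H_{\mathbf R}$. Here $L_{\mathbf R}$ is the sum of $H_{\mathbf T}$ over those $\mathbf T\subseteq\mathbf D$ for which $\mathbf T\cup\mathbf R$ covers its stable members. On functions of $\mathbf D$, the projector onto $H_{\mathbf T}$ has constant diagonal

$$\prod_{v\in\mathbf T}(1-1/k_v)\prod_{v\in\mathbf D\setminus\mathbf T}1/k_v .$$

So the projector onto $L_{\mathbf R}$ has constant diagonal $\kappa(\mathbf R)$.

Choose an orthogonal basis of the functions of $\mathbf Q$ in which each element $h$ lies in some $H_{\mathbf R(h)}$. Expand $s_a=\sum_hs_{a,h}\otimes h$. Since $\eta_a$ does not depend on $\mathbf Q$, an unbiased score on $\mathbf U$ exists exactly when every block

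$$s_{a,h}=\frac{\alpha_{a,h}}{\eta_a}+\frac{\beta_{a,h}}{1-\eta_a},\qquad\alpha_{a,h},\beta_{a,h}\in L_{\mathbf R(h)}^\perp \tag{2}$$

is solvable.

By Lemma 2, $s_{a,h}$ is nonzero for some stable tables exactly when some set $\mathbf T\cup\mathbf R(h)$, with $\mathbf T\subseteq\mathbf D$, covers its mutable members. This condition implies that $\mathbf R(h)$ is admissible. The converse follows by taking $\mathbf T$ to be the stable members of $\mathbf D$. Since $s_{a,h}$ is polynomial in the tables, we conclude:

- If $\mathbf R(h)$ is not admissible, then $s_{a,h}=0$ for all stable tables.
- If $\mathbf R(h)$ is admissible, then $s_{a,h}\ne0$ for almost all stable tables.

The vectors $s_{a,h}$ do not involve the table of $Y$.

### D.2 Proof of part (a)

Solve the inadmissible blocks by zero. By Lemma 3(a), the finitely many admissible blocks are all solvable for almost every table of $Y$. ∎

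### D.3 Proof of part (b)

Let the $d$ columns of $\Phi$ be a basis of $L_\emptyset$. Put $\Psi(\eta)=[\eta\Phi,\ (1-\eta)\Phi]$, where the vectors scale the rows. By Lemma 3(a), this matrix has rank $2d$ for some $\eta$.

Expand a nonzero $2d\times2d$ minor along its first $d$ columns. This yields two disjoint sets of $d$ rows on each of which $\Phi$ is invertible. Let $\sigma$ be the indicator of the first set. Then $\Psi(\sigma)$ has rank $2d$.

Consider the following equations for a function $g$ of $\mathbf D$:

$$\Phi^\top(\eta(1-g))=0,\qquad\Phi^\top((1-\eta)g)=0.$$

At $\eta=\sigma$ they have full row rank and are solved by $g=\sigma$. For every $\eta$ close enough to $\sigma$, they therefore have a solution with values in $(-\delta,1+\delta)$. Choose such an $\eta$, with entries in $(0,1)$, that also satisfies the conclusion of Lemma 3(a) for every admissible $L_{\mathbf R}$.

Let $\theta^\circ$ have $\eta_0=\eta_1=\eta$, with all other stable tables uniform. Then $s_a$ is constant, so $g$ is an unbiased score at $\theta^\circ$.

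At $\theta^\circ$, the linear map in each admissible block of (2) is onto. These blocks therefore have nearby solutions for all nearby $\theta$. The inadmissible blocks are still solved by zero. Throughout a neighbourhood of $\theta^\circ$ there is thus an unbiased score $g$ with values in $(-\delta,1+\delta)$.

Set $f=(g+\delta)/(1+2\delta)$. In each group and every domain, both of its error rates equal $\delta/(1+2\delta)$. ∎

### D.4 Proof of part (c)

Choose $h$ with $\mathbf R(h)$ admissible and $\kappa(\mathbf R(h))>1/2$. For almost all stable tables in $\mathbf U$, we have $s_{0,h}\ne0$. For each such choice, Lemma 3(b) shows that this block is unsolvable for almost every $\eta_0$. By Fubini's theorem, almost every $\theta$ admits no unbiased score on $\mathbf U$. Fix such a $\theta$ for which Lemma 1 also holds.

Let a real function $f(\mathbf X,A)$ satisfy EO on $\mathcal O$. After clearing denominators, EO is a polynomial identity in $\pi$. So it holds in all domains.

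Fix any mutable tables outside $\mathbf U$, and put $\bar f=\mathbb E[f\mid\mathbf U]$. The set $\mathbf U$ is ancestral and contains the parents of $Y$, and $Y$ has no children. Hence $\bar f$ does not depend on the tables in $\mathbf U$, and it has the same rates as $f$.

By Lemma 1, these rates are constants $r_0,r_1$ as the mutable tables in $\mathbf U$ vary. If $r_0\ne r_1$, then $(\bar f-r_0)/(r_1-r_0)$ is an unbiased score, a contradiction. So all four rates of $f$ agree in each domain. For a classifier, this is the asserted independence.

Finally, $\sup_\pi|\operatorname{adv}(f,\pi)|$ and $\sup_{\pi\in\mathcal O}\Delta(f,\pi)$ are finite seminorms on the finite-dimensional space of real functions $f$. We have shown that the first vanishes on the kernel of the second. On the quotient by that kernel the second is a norm, and so it dominates the first up to a constant. ∎

## E Theorem 2: Hardness

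For membership, guess an admissible $\mathbf R$. Then $\kappa(\mathbf R)$ is the fraction of states of $\mathbf D$ whose support passes a polynomial-time test. One PP query compares it with $1/2$.

For hardness we use E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [25]. Its input is a Boolean formula $\varphi(x,x')$. It asks whether some assignment $\xi$ to $x$ makes $\varphi$ true for more than half of the assignments to $x'$.

We pass through an intermediate problem. A *menu* is a nonempty list of nonempty subsets of a ground set. Given several menus, can one set be selected from each so that a uniformly random subset $\mathbf T$ meets all selected sets with probability above $1/2$?

**Step 1: From menus to graphs.** All variables are binary. Start with stable vertices $A\to Y$. Make each ground element a mutable parent of $Y$. For each menu, add a stable vertex $z$, a mutable vertex $r$, and a stable vertex $w_F$ for each set $F$ on the menu. Add the edges

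$$z\to Y,\qquad z\to r,\qquad r\to w_F,\qquad w_F\to t\quad(t\in F).$$

A set $\mathbf R$ is admissible exactly when it contains a child of each of its vertices $r$.

If $\mathbf R$ omits some $r$, the corresponding $z$ is never covered. Then $\kappa(\mathbf R)\le\Pr[z\notin\mathbf T]=1/2$. Otherwise every $z$ is covered, and $\kappa(\mathbf R)$ is the probability that $\mathbf T$ meets each $F$ with $w_F\in\mathbf R$. Selecting more than one set from a menu cannot increase this probability. So $\kappa>1/2$ exactly when the menu instance is positive.

**Step 2: From formulas to menus.** We may assume $|x'|\ge1$. Introduce a variable for each gate of $\varphi$. This gives a CNF formula $\psi$ on $n\ge2$ variables, with at most three literals per clause, and preserves the number $S_\xi$ of satisfying extensions of each $\xi$. The question is whether $S_\xi>K:=2^{|x'|-1}$ for some $\xi$.

We use the standard device of amplifying counts by duplicating elements (see [26]). Give each of the $2n$ literals $2n$ copies, for $N=4n^2$ ground elements in all. Call a literal *on* if one of its copies is outside $\mathbf T$. Exactly $\lambda^{|I|}$ sets $\mathbf T$ have $I$ as their set of on literals, where $\lambda=4^n-1>3^n$.

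Call a set of literals *forbidden* if it is a complementary pair, or if it consists of the negations of the literals of a clause. Create two kinds of menus.

- For each forbidden set and each choice of one copy of each of its literals, create a menu containing only that set of copies. Meeting all these sets means that no forbidden set is entirely on.
- For each variable $x_j$ of $x$, each copy $t$ of $x_j$ and each copy $t'$ of $\neg x_j$, create the menu $\{\{t\},\{t'\}\}$.

There are polynomially many menus.

Any selection from the second kind includes all copies of $x_j$ or all copies of $\neg x_j$. Otherwise, the menu of two unselected copies would have no selection. It is also possible to select exactly the copies of either literal. So some optimal selection corresponds to an assignment $\xi$, and requires precisely that the literals false under $\xi$ be off.

Let $Z_\xi$ count the sets $\mathbf T$ that meet this selection. The allowed sets $I$ of size $n$ are the satisfying extensions of $\xi$. There are at most $3^n$ other allowed sets, each of size at most $n-1$. Therefore

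$$S_\xi\lambda^n\le Z_\xi<(S_\xi+1)\lambda^n .$$

So $S_\xi>K$ exactly when $Z_\xi\ge K':=(K+1)\lambda^n$. Note that $K'\le2^{n+2n^2}\le2^N$.

**Step 3: Moving the threshold to one half.** Add one common new element to every set on every menu. The success probability for $\xi$ becomes $(1+Z_\xi/2^N)/2$.

Put $\tau=(1+K'/2^N)/2\in(1/2,1]$. The optimum is at least $\tau$ for a positive instance. For a negative instance it is at most $\tau-2^{-N-1}\le\tau(1-2^{-N-1})$.

A new menu with a single set of $j$ fresh elements multiplies every success probability by $1-2^{-j}$. Let $q^*=1/(2\tau)$ and start with $q=1$. For $j=2,\dots,N+1$, add such menus and update $q$ to $q(1-2^{-j})$ as long as the new value exceeds $q^*$. After stage $j$,

$$q^*<q\le q^*/(1-2^{-j}).$$

This also holds initially, with $j=1$. Each stage adds at most two menus, because $(1-2^{-j})^3<1-2^{-(j-1)}$ for $j\ge2$.

At the end, $q\tau>1/2$ and $q\tau(1-2^{-N-1})\le1/2$. The menu instance is positive exactly when the E-MAJSAT instance is. ∎

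## F Corollary 1 and Proposition 1

**Proof of Corollary 1.** A stable $v\in\mathbf D$ with no mutable child in $\mathbf U$ is never covered. So $\kappa\le1/k_v\le1/2$.

Suppose that there is no such vertex. Let $\mathbf R$ be the members of $\mathbf Q$ that have a child of the opposite type in $\mathbf U$.

Every vertex with such a child is covered by $\mathbf R\cup\mathbf D$. To see this, follow a directed path from that child to $\mathbf D\cup\{A\}$. Stop at the first vertex that lies in $\mathbf D\cup\{A\}$ or whose successor has a different type. This vertex lies in $\mathbf R\cup\mathbf D\cup\{A\}$, and the path up to it has a single type.

Thus $\mathbf R$ is admissible. Moreover, the event defining $\kappa(\mathbf R)$ occurs whenever $\mathbf T$ contains all mutable members of $\mathbf D$. A union bound gives the claim. ∎

**Proof of Proposition 1.**

1. Let $W$ be a stable child of $Y$, with other parents $\mathbf Z$. Put $q_y(\mathbf z)=P(W=0\mid Y=y,\mathbf z)$. For almost every $\theta$, we have $q_1(\mathbf z)\ne q_0(\mathbf z)$ for all $\mathbf z$. Using the same invariance as [12], set
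$$g=\frac{\mathbf 1\{W=0\}-q_0(\mathbf Z)}{q_1(\mathbf Z)-q_0(\mathbf Z)}.$$
Its conditional mean given the non-descendants of $W$ is $Y$. These include $A$ and $Y$, so $g$ is unbiased.

2. All children of $Y$ are now mutable. There is a domain in which they ignore $Y$ and $Y$ ignores any parents. In that domain $Y$ is independent of $(\mathbf X,A)$, so every classifier has advantage zero.

3. Take $f=P(Y=1\mid\mathrm{pa}(Y))$. The pair $(f,Y)$ is independent of $A$ in every domain, so EO holds. The advantage is $\operatorname{Var}_\pi(f)/\operatorname{Var}_\pi(Y)$, which is positive whenever the table of $Y$ is nonconstant.

4. The graph with the edges out of $Y$ deleted satisfies Assumption 1 and has the same parameters $\theta$. Its domains are the domains of $\mathcal G$ in which the children of $Y$ ignore $Y$. If $\kappa>1/2$, Theorem 1(c) excludes transfer already on these domains. If $\kappa\le1/2$, the score of Theorem 1(a) uses only $\mathbf U$. The distribution of $(\mathbf U,Y)$ does not involve the deleted edges, so that score is unbiased in $\mathcal G$ as well. ∎
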